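# Short proofs of the transfer theorem and the generalization dynamics of deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a second task can help or harm a network's performance on the first. For deep linear networks, the transfer theorem of Lampinen and Ganguli says that the effect depends only on the noise level, the singular values of the two tasks, and the overlaps of their input features. We prove this theorem by a single change of coordinates, without solving the dynamics, computing a spectrum, or taking a limit. The proof is exact at every size and depth, for both random and training-aligned initializations. We also give a short, independent proof of the learning curves on which the original argument was built. In place of the theory of low-rank perturbations of random matrices, it uses one eigenvalue count and one variational inequality. The only random matrix results we assume concern pure noise.

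## 1 Introduction

When two tasks share a network, which of their properties decide whether one helps the other? And how does the test error on a single task evolve as the network fits first the signal and then the noise? Lampinen & Ganguli (2019), henceforth LG, answered both questions for deep linear students of noisy low-rank teachers. They derived formulas for the training and test errors over time (their Eqs. 14–15). Building on these, they obtained the *transfer theorem*, the one result they state as a theorem (their App. D).

Their route is spectral. It solves the dynamics of a specially aligned student, following Saxe et al. (2014), and locates the teacher in the data using the theorems of Benaych-Georges & Nadakuditi (2012). For transfer, it then extends the error formulas to a subset of outputs and reduces the spectrum of the combined teacher to a small eigenvalue problem.

Here we show that the transfer theorem needs none of these steps. Two pairs of tasks with the same singular values and input overlaps are rotations of one another, and rotating the tasks rotates the whole training run. The proof is in Section 4 and uses only the definitions in Section 2.

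Since the learning curves are LG's other central result, we prove them too, in Section 3. Their difficulty lies in the cited perturbation theorems. These allow general noise, and their proof tracks the singular points of a $2r\times 2r$ matrix function for a rank $r$ teacher. It then needs further arguments for repeated singular values, for singular vectors, and for signals below the detection threshold, whose overlaps are treated only for $r=1$. For LG's Gaussian noise, we count singular values with one $r\times r$ matrix and obtain all the overlaps by differentiating the result.

We note that our tools have precedents. The closest to our transfer proof is Shabalin & Nobel (2010, Prop. 5), who showed that the loss of an orthogonally equivariant denoiser of one matrix has a law depending only on the signal's singular values. Equivariance of gradient descent is familiar from lower bounds on learning (Ng, 2004; Li et al., 2021; Abbe & Boix-Adserà, 2022). We apply these ideas to two tasks that must share one input rotation. Lee & Ndirango (2019) extended LG's analysis to classifiers, but kept the spectral approach.

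In Section 3, the separation of signal and noise coordinates follows Paul (2007), and the count is the Birman–Schwinger principle. Reading an overlap from the derivative of an eigenvalue is the Hellmann–Feynman method, used for spiked models by, for example, Adomaityte et al. (2025) and Seddik (2026). Justifying such derivatives by convexity is standard in statistical mechanics. Related loss formulas for singular value shrinkage appear in Shabalin & Nobel (2010) and Gavish & Donoho (2017), who take the overlaps from earlier spiked-model theorems.

## 2 Theoretical framework

We use LG's student-teacher model. Throughout, $\|\cdot\|$ is the Frobenius norm.

### 2.1 Teachers and their data

A teacher of rank $r$ is an $N_3\times N_1$ matrix with singular value decomposition (SVD)
$$\bar W=\bar U\bar S\bar V^T=\sum_{\alpha=1}^r\bar s_\alpha\bar u_\alpha\bar v_\alpha^T,\qquad \bar s_1\ge\dots\ge\bar s_r>0 .$$
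We set $\bar s_\alpha=0$ for $\alpha>r$. The training inputs are the columns of an orthogonal matrix $\hat X$. The labels are $\bar W\hat X+Z$, where $Z$ has independent $\mathcal N(0,\sigma_z^2/N_1)$ entries. The input-output covariance, which LG call $\Sigma^{31}$, is
$$Y=\bar W+\Xi,\qquad \Xi=Z\hat X^T .$$
Multiplying $Z$ on either side by a fixed orthogonal matrix preserves its law, so $\Xi$ has the same law as $Z$. We write the SVD of the data as $Y=\sum_\alpha\hat s_\alpha\hat u_\alpha\hat v_\alpha^T$, in decreasing order.

### 2.2 Students and their errors

A student is a product $W=W_L\cdots W_1$ of $L\ge2$ weight matrices with hidden width $N_2$. For isotropic test inputs, its errors are
$$\varepsilon_{\rm train}=\frac{\|W-Y\|^2}{\|Y\|^2},\qquad \varepsilon_{\rm test}=\frac{\|W-\bar W\|^2}{\|\bar W\|^2}.$$
It learns by gradient flow on the squared training error,
$$\tau\frac{d}{dt}W_l=(W_L\cdots W_{l+1})^T\,(Y-W)\,(W_{l-1}\cdots W_1)^T,\tag{1}$$
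where empty products are identities. As the gradient flow of a smooth nonnegative function, (1) has a unique solution for all $t\ge0$.

The student starts at $W(0)=\epsilon UV^T$, where $\epsilon>0$ and $U,V$ have $N_2$ orthonormal columns. As in Saxe et al. (2014), the scale is shared equally among the layers:
$$W_l(0)=\epsilon^{1/L}C_lC_{l-1}^T,\qquad C_0=V,\quad C_L=U,$$
with fixed orthogonal matrices $C_1,\dots,C_{L-1}$. A *random* student draws $U$ and $V$ independently and uniformly. A *training-aligned* (TA) student uses the top $N_2$ pairs of singular vectors of $Y$. Any freedom in the SVD, such as signs, is resolved uniformly at random.

## 3 Single task learning curves

In this section the student is TA, $\sigma_z=1$, and $r\le N_2\le N_3$. We let $N_1,N_3\to\infty$ with $N_3/N_1\to\mathcal A\in(0,1]$, holding $r$ and $\bar S$ fixed. All limits are almost sure.

### 3.1 The dynamics of an aligned student

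We first recall the calculation of Saxe et al. (2014). Let $\hat S=\mathrm{diag}(\hat s_1,\dots,\hat s_{N_2})$, and try $W_l=C_lD(t)C_{l-1}^T$ with $D$ diagonal. Since $YV=U\hat S$ and $U^TY=\hat SV^T$, each equation in (1) reduces to $\tau\dot D=D^{L-1}(\hat S-D^L)$. Therefore
$$W(t)=\sum_{\alpha\le N_2}s_\alpha\hat u_\alpha\hat v_\alpha^T,\qquad s_\alpha=s(t,\hat s_\alpha),\tag{2}$$
where $s(t,x)$ solves
$$\tau\dot s=L\,s^{2-2/L}(x-s),\qquad s(0,x)=\epsilon.\tag{3}$$
For $L=2$ this is the sigmoid $s=xe^{2xt/\tau}/(e^{2xt/\tau}-1+x/\epsilon)$. At any depth, $s$ moves monotonically from $\epsilon$ to $x$. The right side of (3) increases with $x$, so $s_1\ge s_2\ge\dots>0$ at all times.

### 3.2 Counting the singular values that escape the noise

We assume the following classical facts about pure noise (Marchenko & Pastur, 1967; Davidson & Szarek, 2001; Bai & Silverstein, 2010). Let $H$ be the Gram matrix of the rows of an $N_3\times(N_1-r)$ matrix with independent $\mathcal N(0,1/N_1)$ entries, and let $\lambda_1\ge\dots\ge\lambda_{N_3}$ be its eigenvalues. The empirical distribution of the $\sqrt{\lambda_i}$ converges to the Marchenko–Pastur (MP) density
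$$P(x)=\frac{\sqrt{4\mathcal A-(x^2-1-\mathcal A)^2}}{\pi\mathcal Ax},\qquad 1-\sqrt{\mathcal A}\le x\le1+\sqrt{\mathcal A},$$
and the smallest and largest of them converge to the endpoints. For $z>(1+\sqrt{\mathcal A})^2$,
$$g(z)\equiv\int\frac{P(x)\,dx}{z-x^2}=\frac{z-1+\mathcal A-\sqrt{(z-1-\mathcal A)^2-4\mathcal A}}{2\mathcal Az}.\tag{4}$$

For $\theta>\mathcal A^{1/4}$, define
$$\rho(\theta)=\sqrt{\theta^2+1+\mathcal A+\mathcal A/\theta^2},\qquad \mathcal O(\theta)=\frac{\theta^4-\mathcal A}{\theta^2\sqrt{(1+\theta^2)(\mathcal A+\theta^2)}}.$$
For $0\le\theta\le\mathcal A^{1/4}$, set $\rho=1+\sqrt{\mathcal A}$ and $\mathcal O=0$. These are LG's singular value and overlap functions (their Eqs. 11–12), rearranged. Note that $0\le\mathcal O<1$ and that $\rho$ is continuously differentiable, including at the threshold. We need two identities:
$$\rho'(\theta)=\mathcal O(\theta),\qquad\qquad g\big(\rho(\theta)^2\big)=\frac1{\theta^2+\mathcal A}\quad\text{for }\theta>\mathcal A^{1/4}.\tag{5}$$
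The first is direct differentiation. For the second, the square root in (4) equals $\theta^2-\mathcal A/\theta^2$.

Now separate the input directions the teacher uses from the rest:
$$YY^T=MM^T+H,\qquad M=\bar U\bar S+\Xi\bar V,\qquad H=\Xi(I-\bar V\bar V^T)\Xi^T .$$
Here $H$ is a pure noise matrix of the kind above, independent of the $N_3\times r$ matrix $M$. By the law of large numbers, $M^TM\to\bar S^2+\mathcal AI$. Since $MM^T$ is positive semidefinite of rank at most $r$,
$$\hat s_\alpha^2\ge\lambda_\alpha\quad\text{for all }\alpha,\qquad\qquad \hat s_\alpha^2\le\lambda_{\alpha-r}\quad\text{for }\alpha>r.\tag{6}$$

Fix $\theta>\mathcal A^{1/4}$ different from every $\bar s_\alpha$, and put $z=\rho(\theta)^2$ and $G=(zI-H)^{-1}$. The eigenvalues $\gamma_i$ of $G$ are eventually positive and bounded, and their mean tends to $g(z)$.

The law of $H$ is rotation invariant. So for fixed $c\in\mathbb R^r$, conditionally on $M$ and the $\gamma_i$, the quantity $c^TM^TGMc$ is distributed as
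$$\|Mc\|^2\,\frac{\sum_i\gamma_i\xi_i^2}{\sum_i\xi_i^2},\qquad \xi_i\text{ independent standard Gaussians}.$$
For bounded $\gamma_i$, the average $N_3^{-1}\sum_i\gamma_i(\xi_i^2-1)$ has fourth moment $O(N_3^{-2})$, and the same holds with $\gamma_i=1$. By Borel–Cantelli, $c^TM^TGMc-g(z)\|Mc\|^2\to0$. Polarization and (5) then give
$$M^TGM\to\frac{\bar S^2+\mathcal AI}{\theta^2+\mathcal A}.\tag{7}$$

This small matrix counts the singular values of $Y$ above $\rho(\theta)$. Indeed,
$$G^{1/2}(YY^T-zI)G^{1/2}=(G^{1/2}M)(G^{1/2}M)^T-I .$$
By Sylvester's law of inertia, $YY^T$ has as many eigenvalues above $z$ as $M^TGM$ has above $1$. By (7), eventually
$$\#\{\alpha:\hat s_\alpha>\rho(\theta)\}=\#\{\alpha:\bar s_\alpha>\theta\}.$$
Apply this to a countable dense set of $\theta$. Also, (6) and the MP law give $\liminf\hat s_\alpha\ge1+\sqrt{\mathcal A}$ for fixed $\alpha$. Together these yield
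$$\hat s_\alpha\to\rho(\bar s_\alpha)\qquad\text{for every fixed }\alpha\ge1.\tag{8}$$

### 3.3 The overlaps are derivatives of the singular values

By (2), the test error involves the singular vectors of the data only through the numbers $m_\alpha=\hat u_\alpha^T\bar W\hat v_\alpha$. Their limits follow from (8).

Let $F_k(Y)$ be the sum of the top $k$ singular values of $Y$. It is the maximum of $\sum_{\alpha\le k}u_\alpha^TYv_\alpha$ over orthonormal families $(u_\alpha)$ and $(v_\alpha)$ (Fan, 1951). Using the singular vectors of $Y$ as trial vectors for $Y+h\bar W$ gives
$$h\sum_{\alpha\le k}m_\alpha\le F_k(Y+h\bar W)-F_k(Y).$$
But $Y+h\bar W$ is the data of the teacher $(1+h)\bar W$. So for $|h|<1$, (8) shows that the right side tends to
$$\sum_{\alpha\le k}\big[\rho((1+h)\bar s_\alpha)-\rho(\bar s_\alpha)\big].$$
Divide by $h=\pm1/j$ and let $j\to\infty$. The two signs bound the upper and lower limits of $\sum_{\alpha\le k}m_\alpha$ by the same number, $\sum_{\alpha\le k}\bar s_\alpha\rho'(\bar s_\alpha)$. Subtracting consecutive values of $k$ and using (5),
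$$m_\alpha\to\bar s_\alpha\mathcal O(\bar s_\alpha)\qquad\text{for every fixed }\alpha\ge1.\tag{9}$$
No spectral gap was used, so this covers repeated singular values and modes at or below the threshold.

### 3.4 Assembling the learning curves

Let $\langle\cdot\rangle_{\rm in}$ denote the average over the $\hat s_\alpha$ with $r<\alpha\le N_2$, and $\langle\cdot\rangle_{\rm out}$ the average over those with $\alpha>N_2$. Terms with an empty average are omitted.

**Thm 1 (Learning curves).** *The errors of a TA student are*
$$\varepsilon_{\rm train}(t)=\frac{(N_3-N_2)\langle\hat s^2\rangle_{\rm out}+(N_2-r)\langle(s(t,\hat s)-\hat s)^2\rangle_{\rm in}+\sum_{\alpha\le r}(s_\alpha-\hat s_\alpha)^2}{\sum_\alpha\hat s_\alpha^2},\tag{10}$$
$$\varepsilon_{\rm test}(t)=(1+o(1))\,\frac{(N_2-r)\langle s(t,\hat s)^2\rangle_{\rm in}+\sum_{\alpha\le r}\big[(s_\alpha-\bar s_\alpha)^2+2s_\alpha\bar s_\alpha(1-\mathcal O(\bar s_\alpha))\big]}{\sum_\alpha\bar s_\alpha^2}.\tag{11}$$

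- *The $o(1)$ in (11) is uniform in $t$, $N_2$, $\epsilon$ and $L$.*
- *For fixed $\epsilon$ and $L$, one may replace $\hat s_\alpha$ by $\rho(\bar s_\alpha)$ for $\alpha\le r$, including inside $s_\alpha$. One may also replace the two averages by averages over the top $N_2/N_3$ of the MP mass and over the remainder. This changes (10) by $o(1)$ and (11) by a factor $1+o(1)$, uniformly in $t$ and $N_2$.*

**Proof:** Equation (10) is immediate from (2). For (11), we have
$$\|W-\bar W\|^2=\|W\|^2+\|\bar W\|^2-2\sum_{\alpha\le N_2}s_\alpha m_\alpha .$$
The numerator $E$ in (11) is this expression with each $m_\alpha$ replaced by its limit (9). Put
$$d_\alpha=m_\alpha-\bar s_\alpha\mathcal O(\bar s_\alpha),\qquad \delta=\sum_{\alpha\le N_3}\frac{|d_\alpha|}{\sqrt\alpha}.$$
By Cauchy–Schwarz and Bessel's inequality,
$$\sum_\alpha|m_\alpha|\le\sum_\beta\bar s_\beta\sum_\alpha|\hat u_\alpha\cdot\bar u_\beta|\,|\hat v_\alpha\cdot\bar v_\beta|\le\sum_\beta\bar s_\beta .$$
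So the terms of $\delta$ with $\alpha>k$ total at most $2\sum_\beta\bar s_\beta/\sqrt k$, while each fixed term tends to zero by (9). Hence $\delta\to0$.

The $s_\alpha$ are decreasing, so $s_\alpha\le\|W\|/\sqrt\alpha$. With $\mathcal O_*=\max_\alpha\mathcal O(\bar s_\alpha)<1$, we get
$$\big|\,\|W-\bar W\|^2-E\,\big|\le2\delta\|W\|,\qquad E\ge2(1-\mathcal O_*)\|W\|\,\|\bar W\|,$$
the second by Cauchy–Schwarz. The relative error is therefore at most $\delta/((1-\mathcal O_*)\|\bar W\|)$, which does not depend on the student. The last item is a Riemann sum approximation, given in App. A. ∎

With the replacements in the last item, (10) and (11) are LG's Eqs. 14 and 15. The error in the test formula must then be relative rather than additive. For $N_2=N_3$ and $t\to\infty$, the squared error tends to $\|\Xi\|^2$, whose fluctuations are of order one.

## 4 Transfer between tasks: a proof by symmetry

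We return to arbitrary finite sizes and any $\sigma_z$, and allow either initialization.

Two tasks $K=A,B$ have $N_3\times N_1$ teachers $\bar W^K=\bar U^K\bar S^K(\bar V^K)^T$ of any ranks, and data $Y^K=\bar W^K+\Xi^K$ with independent noise. A *single* student is trained on $Y^A$. A *joint* student, with $2N_3$ outputs, is trained on $Y^A$ stacked above $Y^B$. For either student, let $W^A(t)$ be the rows of $W(t)$ that belong to task $A$. Its optimal early stopping error on that task is
$$\inf_{t\ge0}\frac{\|W^A(t)-\bar W^A\|^2}{\|\bar W^A\|^2}.$$
The *transfer benefit* $\mathcal T^{A\leftarrow B}$ is this error for the single student minus this error for the joint student. It is a random variable, because the noise and the initialization are random, so what the tasks determine is its distribution (see App. B.1).

**Thm 2 (Transfer theorem).** *Fix the student architectures and their initialization scheme, random or TA. Then the distribution of $\mathcal T^{A\leftarrow B}$:*

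- *does not depend on $\bar U^A$ or $\bar U^B$;*
- *is determined by $\sigma_z^2$, $\bar S^A$, $\bar S^B$ and $\bar Q=(\bar V^A)^T\bar V^B$.*

**Proof:** Take a second pair of tasks, marked by primes, with the same $\sigma_z^2,\bar S^A,\bar S^B,\bar Q$.

If matrices $X,X'$ of the same shape satisfy $X^TX=X'^TX'$, then $Xc\mapsto X'c$ is a well-defined isometry between their column spaces, and it extends to an orthogonal map. Apply this to $\bar U^A$, to $\bar U^B$, and to $[\bar V^A\ \bar V^B]$. Their Gram matrices are
$$I,\qquad I,\qquad\begin{bmatrix}I&\bar Q\\ \bar Q^T&I\end{bmatrix}$$
for both pairs of tasks. We obtain orthogonal matrices $\Gamma_A,\Gamma_B,R$ with
$$\bar W'^A=\Gamma_A\bar W^AR^T,\qquad \bar W'^B=\Gamma_B\bar W^BR^T .$$

Train both students on the first pair. Let $\Gamma=\Gamma_A$ for the single student and $\Gamma=\mathrm{diag}(\Gamma_A,\Gamma_B)$ for the joint student. Leaving any middle layers alone, substitute
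$$\Xi^K\mapsto\Gamma_K\Xi^KR^T,\qquad W_1(t)\mapsto W_1(t)R^T,\qquad W_L(t)\mapsto\Gamma W_L(t).\tag{12}$$
The result is a correctly distributed training run on the second pair:

1. *Data.* The noise keeps its law, and each student's data become $Y'=\Gamma YR^T$.
2. *Initialization.* The frames $U,V$ become $\Gamma U,RV$. Uniform frames stay uniform and independent of the data, and singular vectors of $Y$ become singular vectors of $Y'$.
3. *Dynamics.* The residual $Y-W$ becomes $\Gamma(Y-W)R^T$. Both sides of (1) are thus multiplied on the right by $R^T$ if $l=1$, multiplied on the left by $\Gamma$ if $l=L$, and unchanged otherwise.

Because $\Gamma$ does not mix the outputs of the two tasks, each student's error $W^A(t)-\bar W^A$ becomes $\Gamma_A(W^A(t)-\bar W^A)R^T$. This has the same norm, and also $\|\bar W'^A\|=\|\bar W^A\|$. The two runs therefore have equal test errors at every time, and so equal transfer benefits. This proves the second item, which contains the first. ∎

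The proof matches entire learning curves. The conclusion thus also holds for the expected benefit, for the benefit computed from averaged curves, and for the benefit in any large-network limit in which it converges. Step 3 applies equally to gradient descent with a finite step size. App. B.2 covers other numbers of training examples.

## 5 Discussion

The proof of Thm 2 explains why input features matter for transfer while output features do not. Each task has its own outputs, which can be rotated separately. The inputs are shared and can only be rotated together, and $\bar Q$ is exactly what a common rotation preserves.

Symmetry does not give the size of the errors, which is the role of Thm 1. There the identity $\rho'=\mathcal O$ removes the need for a separate analysis of singular vectors. Like LG's Eqs. 14–15, Thm 1 concerns TA students with $N_1$ examples, and we do not prove their numerical observation that random students follow similar curves. The transfer theorem does not need that approximation, since it holds for random students directly.

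## A From empirical averages to MP integrals

Here we prove the last item of Thm 1. Fix $\epsilon$, $L$ and some $b>\rho(\bar s_1)$. Eventually every $\hat s_\alpha$ lies in $[0,b]$.

The function $s(t,x)$ is continuous, and $|s(t,x)-x|$ decreases to zero as $t\to\infty$. By Dini's theorem this convergence is uniform on $[0,b]$, so $s$ extends continuously to the compact set $[0,\infty]\times[0,b]$. The functions $s(t,\cdot)$ are therefore uniformly bounded and equicontinuous. By (8), replacing $\hat s_\alpha$ by $\rho(\bar s_\alpha)$ changes each term with $\alpha\le r$ by $o(1)$, uniformly in $t$.

For $u\in[0,1]$, let $q(u)$ be the point of the MP support with mass $u$ to its right. The empirical quantile functions of the $\sqrt{\lambda_i}$ are monotone and converge pointwise to the continuous function $q$, endpoints included. They therefore converge uniformly, and (6) gives
$$\max_{\alpha>r}|\hat s_\alpha-q(\alpha/N_3)|\to0 .$$

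The two MP averages of a function $\varphi$ are the averages of $\varphi\circ q$ over $[0,N_2/N_3]$ and over $[N_2/N_3,1]$. Cut these intervals into $N_2-r$ and $N_3-N_2$ equal pieces respectively, labelled in order by $\alpha=r+1,\dots,N_3$. Every point of piece $\alpha$ lies within $(r+1)/N_3$ of $\alpha/N_3$. By equicontinuity, each empirical average in (10) and (11) differs from its MP version by $o(1)$, uniformly in $t$ and $N_2$.

Since $\|Y\|^2/N_3\to1$, (10) changes by $o(1)$. In (11), the sum over $\alpha\le r$ is at least $(1-\mathcal O_*)\|\bar W\|^2$. The MP version of $\langle s^2\rangle_{\rm in}$ is at least $\int\min(\epsilon,x)^2P(x)\,dx>0$, because $s(t,x)\ge\min(\epsilon,x)$ and the average is over the top of the distribution. Both additive errors are thus also relative errors of size $o(1)$. ∎

## B Transfer learning details

### B.1 Why the theorem concerns distributions

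The transfer theorem cannot hold for a frozen sample of noise. Take TA students with $N_1=N_2=N_3=1$ and $\epsilon<1$. Let $\bar W^B=1$, $\Xi^B=0$, $\Xi^A=-2$, and $\bar W^A=\bar U^A=\pm1$.

If $\bar U^A=1$, then $Y^A=-1$ and both students move away from the teacher. Hence
$$\mathcal T^{A\leftarrow B}=(1+\epsilon)^2-(1+\epsilon/\sqrt2)^2>0 .$$
If $\bar U^A=-1$, then $Y^A=-3$ and both students pass through the teacher's value, so $\mathcal T^{A\leftarrow B}=0$. The benefit stays positive in the first case and zero in the second under small changes in the noise.

### B.2 Other numbers of training examples

For an $N_1\times p$ input matrix $\hat X$, put $\Sigma=\hat X\hat X^T$. The residual in (1) becomes $Y-W\Sigma$, where $Y=\bar W\Sigma+\Xi$. Given $\Sigma$, the rows of $\Xi$ are independent $\mathcal N(0,\sigma_z^2\Sigma/N_1)$ vectors.

Suppose that $R\Sigma R^T$ has the law of $\Sigma$ for every orthogonal $R$. This holds for whitened inputs with $p\ge N_1$, for uniformly random orthonormal inputs with $p<N_1$, and for isotropic Gaussian inputs. Add $\Sigma\mapsto R\Sigma R^T$ to the substitution (12). The joint law of $(\Sigma,\Xi^A,\Xi^B)$ is preserved, $Y$ still becomes $\Gamma YR^T$, and the residual becomes $\Gamma(Y-W\Sigma)R^T$. The three steps in the proof of Thm 2 then go through unchanged.
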